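\documentclass[a4paper,10pt,reqno]{amsart}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\mbbh}{\mathbb{H}}
\newcommand{\mbbr}{\mathbb{R}}
\newcommand{\mcg}{\mathcal{G}}
\newcommand{\p}{\partial}
\newcommand{\cip}{\xrightarrow{P}}
\newcommand{\sumj}{\sum_{j=1}^{n}}
\newcommand{\tz}{\theta_{0}}
\newcommand{\tes}{\hat{\theta}_{n}}
\newcommand{\ues}{\hat{u}_{n}}
\newcommand{\qbic}{\mathrm{QBIC}}

\title[A short proof of the quasi-BIC expansion]{A short proof of the quasi-BIC expansion for generalized linear models with dependent observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
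A short proof is given of Eguchi's stochastic expansion of the marginal quasi-likelihood in possibly misspecified generalized linear models with dependent data.
The expansion is obtained by integrating one inequality that holds on the whole Euclidean space.
No truncation, convergence theorem for integrals, or limit of the observed information is used.
The mixing and ergodicity assumptions of the original theorem turn out to be unnecessary, and a rate is obtained for H\"older priors.
Model selection consistency of the quasi-Bayesian information criterion follows from the same estimates.
\end{abstract}

\maketitle

\section{Introduction}

Variable selection is a basic task in the use of generalized linear models (GLMs, McCullagh and Nelder \cite{MN}).
In the Bayesian approach, a candidate model with logarithmic quasi-likelihood $\mbbh_{n}$ and prior density $\pi(\cdot)$ on $\Theta\subset\mbbr^{p}$ is scored by
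\begin{align*}
\log\bigg(\int_{\Theta}\exp\{\mbbh_{n}(\theta)\}\pi(\theta)d\theta\bigg).
\end{align*}
Schwarz \cite{Sch} derived the Bayesian information criterion (BIC) from the leading terms of this quantity.
Later justifications include Kass {\it et al.} \cite{KTK}, Cavanaugh and Neath \cite{CN} and, for misspecified GLMs with independent responses, Lv and Liu \cite{LL}.
Eguchi \cite[Theorem 3.2]{Egu} expanded it up to $o_{p}(1)$ for misspecified GLMs with dependent observations, and based the quasi-Bayesian information criterion (QBIC) on the result.
Our purpose is to give a simpler proof of that theorem.

Three kinds of argument are available in the literature.
The proof in \cite{Egu} is centered at the optimal parameter $\tz$.
It uses a maximal inequality for mixing sequences, a uniform law of large numbers and the argmax theorem, estimates the local and tail parts of the integral separately, and finally passes from $\tz$ to the estimator.
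Eguchi and Masuda \cite{EM} extended this scheme to locally asymptotically quadratic models.

The second kind, the shortest that we know of, is centered at the estimator.
It appears in Hjort and Pollard \cite[Section 4B]{HP} for posterior means, and Rossell and Rubio \cite{RR} built on that paper to treat marginal likelihoods.
One identifies the limit of the rescaled log-likelihood, makes the convergence locally uniform by a convexity lemma, constructs an integrable envelope, and applies a dominated convergence theorem for convergence in probability.
Miller \cite[Theorem 4]{Mil} gave a dominated convergence proof for deterministic sequences with convergent Hessians; see also Brunel \cite{Bru} on log-concave posteriors.

The third kind bounds the $L^{1}$ distance between the unnormalized posterior and a Gaussian function, as in Schillings {\it et al.} \cite{SSW} and Helin and Kretschmann \cite{HK}.
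The latter work is the closest to ours, since it starts from a global quadratic lower bound and a global bound on third derivatives.
Both works take a three times differentiable prior, cut the integral at some radius, and estimate the pieces by different methods.

We also center at the estimator and bound an $L^{1}$ distance, but we neither cut the integral nor take a limit inside it.
The exact exponent and its quadratic approximation have the same quadratic lower bound, so the inequality
\begin{align}
|e^{-s}-e^{-t}|\leq|s-t|\,e^{-\min(s,t)} \label{exp}
\end{align}
bounds the error by a cubic times a Gaussian function, uniformly over the parameter space.
The prior and the boundary of $\Theta$ are handled together by a bound of the form $\epsilon+\mathrm{const}\cdot|\theta-\tz|$.
One integration then finishes the proof.
Apart from this, we need only Taylor's formula, Markov's inequality and the orthogonality of martingale differences.
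Both devices are classical: estimates like \eqref{exp} occur in the proof of the Berry--Esseen theorem (Feller \cite[Section XVI.5]{Fel}), and bounds like the one for the prior occur in the proof of Korovkin's theorem \cite{Kor}.
Our contribution is to combine them so that the remaining steps of the earlier proofs are not needed.

Section \ref{sec2} sets out the model and the assumptions, and gives the rate of the estimator.
Section \ref{sec3} states the expansion and the model selection consistency.
Section \ref{sec4} contains an example, and all proofs are in Section \ref{sec5}.

\section{Quasi-likelihood estimation in dependent GLMs} \label{sec2}

\subsection{Model setup}

We observe $(X_{j},Y_{j})\in\mbbr^{d}\times\mbbr$ for $j=1,\ldots,n$.
A candidate model uses a fixed set of $p$ coordinates of $X_{j}$, which we collect in $Z_{j}\in\mbbr^{p}$.
(In \cite{Egu} this subvector is again written $X_{j}$.)
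Its parameter space $\Theta\subset\mbbr^{p}$ is a bounded convex domain, in particular an open set.
Its logarithmic quasi-likelihood is
\begin{align*}
\mbbh_{n}(\theta)=\sumj\big(Y_{j}Z_{j}'\theta-b(Z_{j}'\theta)\big),\qquad\theta\in\mbbr^{p},
\end{align*}
where $b:\mbbr\to\mbbr$ is convex and of class $C^{3}$, and the prime denotes transposition.
The model need not be correct. We put
\begin{align*}
\Gamma_{n}(\theta)=-\frac{1}{n}\p_{\theta}^{2}\mbbh_{n}(\theta)=\frac{1}{n}\sumj\p^{2}b(Z_{j}'\theta)Z_{j}Z_{j}'.
\end{align*}
The quasi-maximum likelihood estimator (QMLE) $\tes$ is any measurable maximizer of $\mbbh_{n}$ over the closure $\bar{\Theta}$.
By continuity, this includes any maximizer over $\Theta$.

\subsection{Asymptotic behavior of the QMLE}

Let $\mcg_{j}$ be the $\sigma$-field generated by $X_{j}$ and $(X_{i},Y_{i})_{i<j}$.
The symbol $\lesssim$ denotes inequality up to a nonrandom constant that does not depend on $j$, $n$ or $x$.
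We fix a point $\tz\in\Theta$.

\begin{ass} \label{A1}
There are $C,C'\geq0$ such that
\begin{itemize}
\item[(i)] $|\p^{k}b(x)|\lesssim1+|x|^{C}$ for $k=1,2,3$;
\item[(ii)] $E[|Y_{j}|^{3}\,|\,\mcg_{j}]\lesssim1+|X_{j}|^{C'}$ a.s.;
\item[(iii)] $\sup_{j}E[|X_{j}|^{3C+C'+3}]<\infty$.
\end{itemize}
\end{ass}

\begin{ass} \label{A2}
$E[Y_{j}\,|\,\mcg_{j}]=F(X_{j})$ for all $j$, with a measurable $F:\mbbr^{d}\to\mbbr$.
\end{ass}

\begin{ass} \label{A3}
There are a function $\underline{b}:\mbbr^{d}\to(0,\infty)$ and a constant $\lambda_{0}>0$ such that $\p^{2}b(Z_{j}'\theta)\geq\underline{b}(X_{j})$ for all $j$ and all $\theta\in\Theta$, and such that the event
\begin{align*}
A_{n}=\bigg\{\lambda_{\min}\bigg(\frac{1}{n}\sumj\underline{b}(X_{j})Z_{j}Z_{j}'\bigg)\geq\lambda_{0}\bigg\}
\end{align*}
satisfies $P[A_{n}]\to1$. Here $\lambda_{\min}$ is the smallest eigenvalue.
\end{ass}

\begin{ass} \label{A4}
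$n^{-1/2}\sumj\big(F(X_{j})-\p b(Z_{j}'\tz)\big)Z_{j}=O_{p}(1)$.
\end{ass}

These are Assumptions 2.1, 2.2, 2.5 and 3.1 of \cite{Egu}, where $\tz$ is the maximizer in $\Theta$ of the limit of $\mbbh_{n}/n$.
For the expansion we do not need this limit to exist.

\begin{thm} \label{rate}
Under Assumptions \ref{A1}--\ref{A4},
\begin{align*}
\ues:=\sqrt{n}(\tes-\tz)=O_{p}(1),\qquad\mbbh_{n}(\tes)-\mbbh_{n}(\tz)=O_{p}(1).
\end{align*}
\end{thm}

\section{Quasi-Bayesian information criterion} \label{sec3}

\subsection{Stochastic expansion}

The following is the main result.

\begin{thm} \label{main}
Let Assumptions \ref{A1}--\ref{A4} hold, and let the prior density satisfy
\begin{itemize}
\item[(i)] $\pi(\tz)>0$ and $\bar{\pi}:=\sup_{\theta\in\Theta}\pi(\theta)<\infty$;
\item[(ii)] $\sup_{|u|<M}|\pi(\tz+u/\sqrt{n})-\pi(\tz)|\to0$ for each $M>0$.
\end{itemize}
Then
\begin{align}
\log\bigg(\int_{\Theta}\exp\{\mbbh_{n}(\theta)\}\pi(\theta)d\theta\bigg)
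&=\mbbh_{n}(\tes)-\frac{p}{2}\log n+\frac{p}{2}\log2\pi \notag\\
&\qquad-\frac{1}{2}\log\det\Gamma_{n}(\tes)+\log\pi(\tes)+o_{p}(1). \label{expansion}
\end{align}
Equivalently, the second and fourth terms on the right may be merged into $-\frac{1}{2}\log\det\big(n\Gamma_{n}(\tes)\big)$.
\end{thm}

\begin{rem}
Theorem \ref{main} contains \cite[Theorem 3.2]{Egu}, which has the same conclusion and three further hypotheses.
These are exponential $\alpha$-mixing (Assumption 2.3 there), laws of large numbers for the quasi-likelihood and its Hessian (Assumption 2.4 there), and the condition $\log\pi(\tes)-\log\pi(\tz)=o_{p}(1)$.
\end{rem}

The proof also gives a rate.

\begin{cor} \label{holder}
In Theorem \ref{main}, suppose also that $|\pi(\theta)-\pi(\tz)|\leq K_{1}|\theta-\tz|^{\gamma}$ near $\tz$, for some $K_{1}>0$ and $\gamma\in(0,1]$.
Then the remainder in \eqref{expansion} is $O_{p}(n^{-\gamma/2})$.
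\end{cor}

The criteria associated with \eqref{expansion} in \cite{Egu} are
\begin{align*}
\qbic=-2\mbbh_{n}(\tes)+\log\det\big(n\Gamma_{n}(\tes)\big),\qquad
\mathrm{BIC}=-2\mbbh_{n}(\tes)+p\log n.
\end{align*}

\subsection{Model selection consistency}

Now consider finitely many candidate models, and mark the objects belonging to each with an index $m$.
To define the optimal model we need a limit.

\begin{ass} \label{A5}
For each $m$ there is a nonrandom function $\mbbh_{m,0}$ on $\Theta_{m}$, with unique maximizer $\theta_{m,0}$, such that
\begin{align*}
\frac{1}{n}\sumj\big(F(X_{j})Z_{m,j}'\theta-b(Z_{m,j}'\theta)\big)\cip\mbbh_{m,0}(\theta),\qquad\theta\in\Theta_{m}.
\end{align*}
\end{ass}

This is supplied by Assumption 2.4 (i) of \cite{Egu} and the definition of the optimal parameter there.
Model $m_{0}$ is called {\it optimal} if, among the models maximizing $\mbbh_{m,0}(\theta_{m,0})$, it is the only one of smallest dimension.
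We say that $\Theta_{m_{0}}$ is {\it nested} in $\Theta_{m}$ if $p_{m_{0}}<p_{m}$ and there is an affine isometry $a:\Theta_{m_{0}}\to\Theta_{m}$ with $\mbbh_{m_{0},n}=\mbbh_{m,n}\circ a$ for all $n$.

\begin{thm} \label{select}
Let Assumption \ref{A5} hold, and let every model satisfy Assumptions \ref{A1}--\ref{A4} with $\tz=\theta_{m,0}$.
Let $m_{0}$ be optimal and $m\neq m_{0}$.
Suppose that $\Theta_{m_{0}}$ is nested in $\Theta_{m}$, or that $\mbbh_{m,0}$ does not take the value $\mbbh_{m_{0},0}(\theta_{m_{0},0})$ on $\Theta_{m}$.
Then
\begin{align*}
P\big[\qbic^{(m_{0})}<\qbic^{(m)}\big]\to1,
\end{align*}
and the same is true for the BIC.
\end{thm}

This recovers \cite[Theorem 3.4]{Egu}.
The proof there goes through the asymptotic normality of the QMLE, which we do not need.

\section{An example} \label{sec4}

The observed information in Theorem \ref{main} need not converge.
Take $d=p=1$, $\Theta=(-1,1)$, $\tz=0$ and the logistic model $b(x)=\log(1+e^{x})$.
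Let the $Y_{j}$ be independent Bernoulli variables with mean $1/2$, and let $X_{j}=Z_{j}$ equal $1$ or $2$ according as $\lfloor\log_{2}j\rfloor$ is even or odd.
Assumptions \ref{A1}--\ref{A4} hold with $F\equiv1/2=\p b(0)$, $\underline{b}(x)=\p^{2}b(|x|)$ and $\lambda_{0}=\p^{2}b(2)$.
Hence \eqref{expansion} is valid for every bounded prior density that is positive and continuous at $0$.
However, $\Gamma_{n}(0)=(4n)^{-1}\sumj X_{j}^{2}$ has no limit, so Assumption 2.4 of \cite{Egu} fails.

\section{Proofs} \label{sec5}

Since $\Theta$ is bounded and $|Z_{j}|\leq|X_{j}|$, Assumption \ref{A1} (i) gives a constant $K>0$ with
$|\p^{k}b(Z_{j}'\theta)||Z_{j}|^{k}\leq K(1+|X_{j}|)^{C+3}$ for $k=2,3$ and $\theta\in\Theta$. Put
\begin{align*}
L_{n}=\frac{K}{n}\sumj(1+|X_{j}|)^{C+3},\qquad\psi_{j}=\big(Y_{j}-F(X_{j})\big)Z_{j}.
\end{align*}
On $A_{n}$ we then have, for all $\theta\in\Theta$ and $u\in\mbbr^{p}$,
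\begin{align}
\lambda_{0}|u|^{2}\leq u'\Gamma_{n}(\theta)u\leq L_{n}|u|^{2},\qquad
\bigg|\frac{1}{n}\sumj\p^{3}b(Z_{j}'\theta)(Z_{j}'u)^{3}\bigg|\leq L_{n}|u|^{3}. \label{bounds}
\end{align}
These bounds extend to $\theta\in\bar{\Theta}$ by continuity.

\begin{lem} \label{lem}
Under Assumptions \ref{A1} and \ref{A2}, $L_{n}=O_{p}(1)$ and $\sumj\psi_{j}=O_{p}(\sqrt{n})$.
\end{lem}

\begin{proof}
By Assumption \ref{A1} (iii), $E[L_{n}]\lesssim1$.
A conditional variance is at most the conditional second moment, and $y^{2}\leq1+|y|^{3}$, so
$E[|\psi_{j}|^{2}]\lesssim E[|X_{j}|^{2}(1+|X_{j}|^{C'})]\lesssim1$.
Moreover, $E[\psi_{j}\,|\,\mcg_{j}]=0$ and $\psi_{i}$ is $\mcg_{j}$-measurable for $i<j$.
Thus the $\psi_{j}$ are orthogonal and $E[|\sumj\psi_{j}|^{2}]\lesssim n$.
Both claims follow from Markov's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{rate}}

Let $\Delta_{n}=n^{-1/2}\p_{\theta}\mbbh_{n}(\tz)$.
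It is the sum of $n^{-1/2}\sumj\psi_{j}$ and the vector in Assumption \ref{A4}, so $\Delta_{n}=O_{p}(1)$.
On $A_{n}$, Taylor's formula and \eqref{bounds} give
\begin{align*}
0\leq\mbbh_{n}(\tes)-\mbbh_{n}(\tz)\leq|\Delta_{n}||\ues|-\frac{\lambda_{0}}{2}|\ues|^{2}.
\end{align*}
Hence $|\ues|\leq2|\Delta_{n}|/\lambda_{0}$ on $A_{n}$, and both claims follow. \qed

\subsection{Proof of Theorem \ref{main}}

Extend the prior density by zero outside $\Theta$, and fix $\epsilon>0$.
By (ii) with $M=1$, there is a $\delta>0$ such that $|\pi(\theta)-\pi(\tz)|\leq\epsilon$ whenever $|\theta-\tz|<\delta$.
Since the density takes values in $[0,\bar{\pi}]$, it follows that
\begin{align}
|\pi(\theta)-\pi(\tz)|\leq\epsilon+\frac{\bar{\pi}}{\delta}|\theta-\tz|\qquad\text{for all }\theta\in\mbbr^{p}. \label{prior}
\end{align}

We work on the event $A_{n}\cap\{\tes\in\Theta\}$, on which $\p_{\theta}\mbbh_{n}(\tes)=0$.
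Its probability tends to one by Theorem \ref{rate}.
For $u\in\mbbr^{p}$ write
\begin{align*}
\theta=\tes+\frac{u}{\sqrt{n}},\qquad h(u)=\mbbh_{n}(\tes)-\mbbh_{n}(\theta),\qquad q(u)=\frac{1}{2}u'\Gamma_{n}(\tes)u.
\end{align*}
By \eqref{bounds}, $q(u)\geq\lambda_{0}|u|^{2}/2$ for all $u$.
If $\theta\in\Theta$, the segment from $\tes$ to $\theta$ lies in $\Theta$.
Taylor's formula, with remainders of order two and three, and \eqref{bounds} then give
\begin{align}
h(u)\geq\frac{\lambda_{0}}{2}|u|^{2},\qquad|h(u)-q(u)|\leq\frac{L_{n}|u|^{3}}{6\sqrt{n}}. \label{taylor}
\end{align}
Now use the identity
\begin{align*}
\pi(\theta)e^{-h(u)}-\pi(\tz)e^{-q(u)}=\pi(\theta)\big(e^{-h(u)}-e^{-q(u)}\big)+\big(\pi(\theta)-\pi(\tz)\big)e^{-q(u)}.
\end{align*}
The first term on the right vanishes for $\theta\notin\Theta$.
For $\theta\in\Theta$ we bound it by \eqref{taylor} and \eqref{exp}, the latter being an instance of the mean value theorem.
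We bound the second term by \eqref{prior}.
Thus, for every $u\in\mbbr^{p}$,
\begin{align}
\big|\pi(\theta)e^{-h(u)}-\pi(\tz)e^{-q(u)}\big|
\leq\bigg\{\epsilon+\frac{\bar{\pi}}{\sqrt{n}}\bigg(\frac{L_{n}|u|^{3}}{6}+\frac{|\ues|+|u|}{\delta}\bigg)\bigg\}e^{-\lambda_{0}|u|^{2}/2}. \label{key}
\end{align}

The integrals over $u\in\mbbr^{p}$ of the two functions on the left are
\begin{align*}
I_{n}=n^{p/2}e^{-\mbbh_{n}(\tes)}\int_{\Theta}e^{\mbbh_{n}(\theta)}\pi(\theta)d\theta,\qquad
J_{n}=\pi(\tz)(2\pi)^{p/2}\det\Gamma_{n}(\tes)^{-1/2}.
\end{align*}
As $L_{n}$ and $\ues$ are $O_{p}(1)$, integrating \eqref{key} gives
\begin{align*}
|I_{n}-J_{n}|\leq(2\pi/\lambda_{0})^{p/2}\epsilon+O_{p}(n^{-1/2}).
\end{align*}
Since $\epsilon$ is arbitrary, $I_{n}-J_{n}=o_{p}(1)$.
By \eqref{bounds}, $J_{n}\geq\pi(\tz)(2\pi/L_{n})^{p/2}$, so $1/J_{n}=O_{p}(1)$ and $\log I_{n}=\log J_{n}+o_{p}(1)$.
This is \eqref{expansion} with $\pi(\tz)$ in place of $\pi(\tes)$.
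Finally, $\pi(\tes)\cip\pi(\tz)>0$ by \eqref{prior} and Theorem \ref{rate}. \qed

\subsection{Proof of Corollary \ref{holder}}

The extended density is bounded, so after enlarging $K_{1}$ the H\"older inequality at $\tz$ holds for all $\theta\in\mbbr^{p}$.
Use it in place of \eqref{prior}.
The expression in braces in \eqref{key} is then replaced by
\begin{align*}
\frac{\bar{\pi}L_{n}|u|^{3}}{6\sqrt{n}}+\frac{K_{1}(|\ues|+|u|)^{\gamma}}{n^{\gamma/2}}.
\end{align*}
Hence $I_{n}/J_{n}=1+O_{p}(n^{-\gamma/2})$.
Also $\pi(\tes)/\pi(\tz)=1+O_{p}(n^{-\gamma/2})$ by Theorem \ref{rate}, and we take logarithms. \qed

\subsection{Proof of Theorem \ref{select}}

For any model, \eqref{bounds} gives $p\log\lambda_{0}\leq\log\det\Gamma_{n}(\tes)\leq p\log L_{n}$ on $A_{n}$.
By Theorem \ref{rate}, both criteria therefore equal $-2\mbbh_{n}(\tz)+p\log n+O_{p}(1)$.
For either criterion, the value for $m$ minus the value for $m_{0}$ is thus
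\begin{align}
D_{n}=2\big\{\mbbh_{m_{0},n}(\theta_{m_{0},0})-\mbbh_{m,n}(\theta_{m,0})\big\}+(p_{m}-p_{m_{0}})\log n+O_{p}(1). \label{diff}
\end{align}
By Lemma \ref{lem} and Assumption \ref{A5}, $\mbbh_{k,n}(\theta)/n\cip\mbbh_{k,0}(\theta)$ for each model $k$ and each $\theta\in\Theta_{k}$.

In the nested case, it follows that $\mbbh_{m_{0},0}=\mbbh_{m,0}\circ a$.
Optimality of $m_{0}$ gives $\mbbh_{m,0}(a(\theta_{m_{0},0}))\geq\mbbh_{m,0}(\theta_{m,0})$, so $a(\theta_{m_{0},0})=\theta_{m,0}$ by uniqueness of the maximizer.
The term in braces in \eqref{diff} is then exactly zero, and $D_{n}/\log n\cip p_{m}-p_{m_{0}}>0$.

In the other case, optimality gives $\mbbh_{m_{0},0}(\theta_{m_{0},0})>\mbbh_{m,0}(\theta_{m,0})$, and $D_{n}/n$ converges in probability to twice the difference.
In both cases $P[D_{n}>0]\to1$. \qed

\end{document}
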